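\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Completeness of the Standard Rounding Model\\ for Any-Order Robustness Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robustness certificate that makes no assumption about the deployment kernel must cover every order in which a network's dot products can be summed. The standard way to do so charges each dot product its worst-case rounding error, which is far larger than the errors usually observed. One might expect a certifier that examined the actual weights to charge an ordinary network much less.

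We prove that it cannot. Our main theorem is a converse to backward error analysis. Take any sufficiently wide network whose weights and activations have the usual magnitudes. Prescribe an error at each neuron, up to $1/64$ of the worst-case bound for its terms of ordinary size. Then a genuine round-to-nearest execution, at a nearby input and with unchanged weights, reproduces the prescribed computation in all layers at once. The weights need not be random or generic, and the accuracy does not deteriorate with depth. Consequently Murray's deviation bound is tight instance by instance, up to a factor $n^{o(1)}$ at width~$n$ and fixed depth, and any-order certification has a precision threshold at $2\log_2 n$ bits.

We then show that a single order can control all inputs simultaneously. In a range of precisions at which a random-feature network executes accurately, relabelling its hidden neurons makes ordinary left-to-right execution approximate any chosen continuous function. The relabelling changes nothing in real arithmetic.
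\end{abstract}

\section{Introduction}\label{sec:intro}

A classifier is robust at an input~$x$ if it assigns the same class to every input within distance~$\varepsilon$ of~$x$. For a deployed network this is a statement about floating-point execution, and such an execution is not determined by the weights: it also depends on the order in which each dot product is summed. That order is chosen by libraries, compilers and hardware. Sz\'asz et al.~\cite{szasz} therefore argue that a verifier must cover every order the environment may use.

Murray~\cite{murray} gives an efficient Lipschitz-based certificate that covers all orders. It rests on the standard model of rounding, in which a dot product of length~$n$ may err by about $nu$ times the sum of the magnitudes of its terms, where $u$ is the unit roundoff. This charge is expensive. At float32 it lowers the certified rate of Murray's CIFAR-10 model from $46\%$ to $19\%$, or to $33\%$ with pre-deployment measurements, and at float16 nothing is certified. Yet the rounding errors he observes on naturally trained float32 models are tiny, and his large errors come from planted biases. This suggests that the charge is an artefact of the analysis, which a certifier could avoid by telling benign weights from malicious ones.

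We show that, for wide networks and up to a constant factor, there is no such distinction to draw. Our main result (Theorem~\ref{thm:complete}) is that the standard model is \emph{complete}: every behaviour that it permits, with its error allowance reduced by a constant factor, is closely followed by an actual execution. The factor is $64+o(1)$, or six bits, when almost all nonzero terms have ordinary size. The hypotheses on the network concern only the magnitudes of its weights, biases and activations.

Three things stand in the way of such a theorem. First, the terms of each sum are given to us, and their rounding errors normally cancel. We show how to sort them so that the errors add up to any prescribed amount (Section~\ref{sec:steering}). Second, the terms may have so few significant bits that every order is exact. We remove such coincidences in the first layer by moving the input slightly, and in each later layer by using the control already gained over the layer before. Third, our own small inaccuracies could be amplified by the rest of the network. We let each layer cancel the inaccuracy of its predecessor, so that no Lipschitz constant enters (Section~\ref{sec:complete}).

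Completeness determines what any-order soundness costs (Section~\ref{sec:cost}). On each network of fixed depth and standard scale, the worst margin deviation is $n^{2+o(1)}u$, and so is Murray's bound on it. Margins of order one thus survive all orders above $2\log_2 n$ bits of precision and fail below it, although about half as many bits suffice for balanced summation.

The orders used in Theorem~\ref{thm:complete} depend on the input under attack. Our second result (Theorem~\ref{thm:relabel}) uses one order for all inputs, and the plainest kernel. For widths between $u^{-4/5}$ and $u^{-1}$, permuting the last hidden layer of a random-feature network has the effect, under left-to-right summation, of replacing its output layer by one of the adversary's choosing.

Both theorems are asymptotic, and the widths at which our proofs take effect are far beyond current networks. The steering lemma behind the first has explicit constants, and we use it to prove a concrete float32 instance (Proposition~\ref{prop:f32}). We report no experiments, and our proofs are not mechanised.

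\section{Background and Motivation}\label{sec:background}

\subsection{Any-Order Robustness Certification}\label{sec:anyorder}

Let $\F$ be the binary floating-point numbers with $p$-bit significands, let $u=2^{-p}$, and let $\fl$ round to nearest with ties to even. We take the exponent range to be unbounded, so none of our lower bounds exploits underflow or overflow. A vector is \emph{representable} if its entries lie in~$\F$.

A network has layers $\ell=1,\dots,L$ with representable weights and biases. In real arithmetic it computes
\[
z_0=x,\qquad a_\ell=W_\ell z_{\ell-1}+b_\ell,\qquad z_\ell=\varphi_\ell(a_\ell).
\]
Each activation~$\varphi_\ell$ is ReLU, absolute value or the identity, and $\varphi_L$ is the identity. The fan-in $n_\ell$ of every layer is at most~$n$.

A \emph{schedule} assigns to each neuron a binary tree whose leaves are its inputs. Under a schedule, the neuron rounds each product, adds the products along its tree with one rounding per addition, adds its bias with one more rounding, and applies its activation. Hats denote the values so computed. An input~$x$ is \emph{any-order robust} for class~$i^*$ at radius~$\varepsilon$ if every schedule outputs class~$i^*$ at every representable point of the Euclidean ball $B(x,\varepsilon)$. A certifier is \emph{any-order sound} if it accepts only such inputs.

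We recall Murray's bound~\cite{murray}, omitting its underflow terms. Write $|W|$ for the entrywise absolute value, and put $\kappa_\ell=(1+u)^{n_\ell+1}-1$. Starting from $r_0=\|x\|_2+\varepsilon$ and $D_0=0$, let
\begin{align*}
r_\ell&=\|W_\ell\|_2\,r_{\ell-1}+\|b_\ell\|_2,\\
D_\ell&=\|W_\ell\|_2\,D_{\ell-1}+\kappa_\ell\,\bigl\||W_\ell|\bigr\|_2\,(r_{\ell-1}+D_{\ell-1})+u\|b_\ell\|_2 .
\end{align*}
Fix a competing class~$j^*$. The \emph{margin} $m$ is output~$i^*$ minus output~$j^*$, and $v=W_{L,i^*}-W_{L,j^*}$ is the \emph{margin row}. For every schedule and every representable $x'\in B(x,\varepsilon)$,
\begin{equation}\label{eq:murray}
\begin{aligned}
|\hat m(x')-m(x')|\le E:={}&\|v\|_2D_{L-1}+\kappa_L\bigl\||W_{L,i^*}|+|W_{L,j^*}|\bigr\|_2\,(r_{L-1}+D_{L-1})\\
&+u\,(|b_{L,i^*}|+|b_{L,j^*}|).
\end{aligned}
\end{equation}
His certificate strengthens the real-arithmetic Lipschitz check~\cite{leino} by subtracting two such terms from the margin, one for the ball and one for its centre.

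\subsection{A Float32 Counterexample with Ordinary Weights}\label{sec:cex}

The following network contains no large parameter and nothing chosen by an adversary. Its input is not perturbed at all.

\begin{proposition}[Both classes are legal outputs]\label{prop:f32}
Work in float32 with $n=2^{16}$, and fix $x\in\{\pm1\}^n$. Let the entries of the $n\times n$ matrix~$W$ be uniform on the odd multiples of $2^{-24}$ in $(-1,1)$, and let those of~$v$ be uniform on $\{\pm1\}$, all independently. With probability more than $0.9$, the network $v\cdot\ReLU(Wx)$ has a positive output under one schedule and a negative output under another.
\end{proposition}

The proof, in Section~\ref{sec:steering}, moves the output by about four of its standard deviations in either direction. So the input need not be unusually close to the decision boundary.

\section{Floating-Point Semantics and Trajectories}\label{sec:semantics}

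\subsection{Rounding}

The map $\fl$ is monotone and odd, and $|\fl(y)-y|\le u|y|$. We use four further facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $H$ is a power of two, the elements of $\F$ in $[H,2H]$ are the multiples of $2uH$ in that interval.
\item If $s\in\F$ and $|t|<u|s|/2$, then $\fl(s+t)=s$. Indeed, both neighbours of~$s$ are at distance at least $u|s|$. We say that $t$ is \emph{absorbed}.
\item If $nu\le1$, a balanced tree sums at most~$n$ floats~$t_j$ with error at most $2\lceil\log_2n\rceil\,u\sum_j|t_j|$ \cite[Ch.~4]{higham}.
\item Under every tree, a dot product of representable vectors $w,z$ of length~$k$ has error at most $ku\sum_j|w_jz_j|$ \cite{jr}.
\end{enumerate}

\subsection{Trajectories of the Standard Model}

A \emph{trajectory} consists of a representable input~$z_0$ and arbitrary real preactivations $a_1,\dots,a_L$, with $z_\ell=\varphi_\ell(a_\ell)$. We drop the layer index when discussing a neuron~$i$ and its inputs~$j$. The neuron's \emph{terms} are $t_j=w_{ij}z_j$, and its \emph{mass} and \emph{defect} are
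\[
S_i=\sum_j|t_j|,\qquad e_i=a_i-\sum_jt_j-b_i .
\]
The real-arithmetic computation is the trajectory without defects. By (F4), when $nu\le1$ every execution is a trajectory with
\begin{equation}\label{eq:standard}
|e_i|\le(k_i+2)\,uS_i+u|b_i|,
\end{equation}
where $k_i$ counts the nonzero terms. A bound of this form is all that~\eqref{eq:murray} knows about rounding. A defect $|e_i|\le\lambda S_i$ is the same thing as a relative perturbation of each incoming weight by at most~$\lambda$, so~\eqref{eq:standard} is Wilkinson's backward error bound~\cite{wilkinson} in another form.

\begin{definition}\label{def:dense}
Let $K\ge1$. An input~$j$ of neuron~$i$ is \emph{significant} if $|w_{ij}|\ge1/(K\sqrt n)$ and $1/K\le|z_j|\le K$. Let $\nu_i$ be the number of significant inputs. A trajectory is \emph{$K$-dense} if
\begin{enumerate}[label=(\roman*)]
\item all weights satisfy $|w_{ij}|\le K/\sqrt n$ and all biases satisfy $|b_i|\le K$;
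\item $\|z_\ell\|_2\le K\sqrt n$ for $0\le\ell<L$;
\item $\nu_i\ge n/K$ for every neuron~$i$.
\end{enumerate}
\end{definition}

This describes layers with weights of size about $n^{-1/2}$ acting on activations of size about one. Scaling by a power of two commutes with rounding, so layers may be rescaled before the definition is applied. It places no condition on low-order bits. For example, take fixed depth, width~$n$, ReLU hidden layers, zero biases, rounded independent $N(0,2/n)$ weights and an input in $\{\pm1\}^n$. Routine concentration estimates show that, with probability $1-o(1)$, the real-arithmetic trajectory is $(\log n)$-dense and $\nu_i=(1-o(1))k_i$ at every neuron.

\paragraph{Asymptotic convention}
From Section~\ref{sec:complete} on, we fix $\delta>0$ and a function $K=K(n)$ with $K\to\infty$ and $K=n^{o(1)}$. All $o(\cdot)$ terms are uniform over the networks and precisions that satisfy the stated hypotheses.

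\section{Steering the Error of a Single Sum}\label{sec:steering}

For $h>0$, let $\rho_h(t)$ be a multiple of~$h$ nearest to~$t$, minus~$t$. Suppose an accumulator stays within $[H,2H]$, and let $h=2uH$. By (F1), adding~$t$ to it commits the error $\rho_h(t)$ whatever the accumulator's value, ties aside. We can therefore know each term's error in advance. The plan is to build one large accumulator, feed it only terms whose errors have the sign we want, and sum everything else accurately.

\begin{lemma}[Steering]\label{lem:steer}
Let $t_1,\dots,t_n\in\F$ with $nu\le1/100$. Let $S=\sum_j|t_j|$, and let $S^+$ be the sum of the positive~$t_j$. Let $H$ be a power of two, $h=2uH$ and $\sigma\in\{\pm1\}$. Let $Q$ be a set of indices with
\[
h/4\le\sigma\rho_h(t_j)<h/2\qquad(j\in Q).
\]
Suppose that the positive terms of~$Q$ and the negative terms of~$Q$ each have total magnitude at most~$\mu$, and that
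\begin{equation}\label{eq:steer}
\mu\le\tfrac56H,\qquad S^+\ge\tfrac76H+\mu,\qquad \max_j|t_j|\le H/40 .
\end{equation}
Then for every real~$e$ with $0\le\sigma e\le|Q|h/4$, some summation tree returns a value within $4uS\log_2n$ of $\sum_jt_j+e$.
\end{lemma}

\begin{proof}
Let $\mu^+\le\mu$ be the sum of the positive terms of~$Q$, and put $s^*=\frac{13}{12}H+\mu-\mu^+$. The positive terms outside~$Q$ sum to $S^+-\mu^+>s^*$. Collect such terms until their sum first reaches~$s^*$. That sum exceeds $s^*$ by at most $H/40$, and so is at most $2H$. Add the collected terms by a balanced tree, obtaining~$s_0$. By (F3) the error is at most $4nuH\le H/25$.

Now add the terms of~$Q$ to $s_0$ one at a time, the positive ones first, obtaining $s_1,s_2,\dots$. Started from~$s^*$ in exact arithmetic, this process would rise to $\frac{13}{12}H+\mu$ and then fall by at most~$\mu$. It would therefore stay in $[\frac{13}{12}H,\frac{23}{12}H]$. While the computed process stays in $[H,2H]$, each step errs by at most $h/2$. Since
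\[
\frac H{40}+\frac H{25}+\frac{nh}2\le0.075H<\frac H{12},
\]
induction shows that $s_0$ and every later sum, before and after rounding, lie in $[H,2H]$.

By (F1) each $s_k$ is a multiple of~$h$, so adding~$t_j$ commits exactly the error $\rho_h(t_j)$. The accumulated error, multiplied by~$\sigma$, rises from~$0$ to at least $|Q|h/4$ in steps smaller than $h/2$. Stop at a step~$k$ where the accumulated error is within $h/4$ of~$e$. Sum all terms not yet used by a second balanced tree, and add the result to~$s_k$.

The two balanced trees together err by at most $2\lceil\log_2n\rceil uS$. The last addition errs by at most $2uS$, and $h/4\le uS$. The total is at most $(2\log_2n+5)uS$. This is at most $4uS\log_2n$, because~\eqref{eq:steer} forces $n>40$.
\end{proof}

When a constant fraction of the terms can be placed in~$Q$, the lemma offers a range of order $nuS$ at a resolution of order $uS\log n$. Its hypotheses can be checked on concrete data in linear time.

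\begin{proof}[Proof of Proposition~\ref{prop:f32}]
The terms of each hidden neuron are exact, independent, and distributed like the weights. Take $H=2^{13}$, so that $h=2^{-10}$. Let $Q_\sigma$ contain all~$j$ with $h/4\le\sigma\rho_h(t_j)<h/2$. Each index lies in $Q_\sigma$ with probability exactly $1/4$.

For each neuron consider eight sums of independent variables in $[0,1]$. Four have mean $2^{14}$: the two sizes $|Q_\sigma|$, and the total magnitudes of the positive and of the negative terms. The other four are those magnitudes restricted to each $Q_\sigma$, with means at most $\frac n8(\frac12+h)=4104$. By Hoeffding's inequality, all $8n$ sums lie within $1000$ of their means, except with probability $16ne^{-30}<10^{-6}$.

On that event~\eqref{eq:steer} holds with $\mu=5200$, and $|Q_\sigma|h/4>3.75$. The tolerance of the lemma is at most $1/4$. So each preactivation~$a_i$ can be moved, in either direction, by an amount between $3.5$ and~$4$. Also $|a_i|\le2000$.

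Each $a_i$ has mean zero and standard deviation above $147$. The Berry--Esseen theorem, whose error here is below $0.003$, gives $\Pr(a_i\ge3.5)\ge0.48$. By Hoeffding's inequality at least $0.47n$ neurons have $a_i\ge3.5$, except with probability $e^{-13}$.

Move every $a_i$ in the direction of~$v_i$. No term of the output decreases, and at least $0.47n$ of them increase by at least $3.5$, for a total above $107{,}800$. A balanced tree at the output errs by less than $300$. The opposite moves lower the output by as much. The real-arithmetic output has second moment at most $n^2/6$, so its magnitude is below $107{,}000$ except with probability $0.07$, by Chebyshev's inequality. Finally, all values are multiples of $2^{-24}$ smaller than $2^{28}$, so the exponent limits of float32 play no part.
\end{proof}

\section{Realising Trajectories of the Standard Model}\label{sec:complete}

Proposition~\ref{prop:f32} drew its supply of useful terms from random weights. An arbitrary network need not have any at a given input. If $n$ is a power of four, a layer with weights $\pm n^{-1/2}$ and inputs $\pm1$ is dense, yet it is summed exactly by every tree. A converse to~\eqref{eq:standard} must therefore be allowed to move the input, and a robustness property allows precisely that.

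\begin{theorem}[Completeness of the standard model]\label{thm:complete}
Let $n$ be sufficiently large and $u\le n^{-1-\delta}$. Take any network with at most $\exp(n^{1/3})$ neurons, and any $K$-dense trajectory of it whose defects satisfy
\begin{equation}\label{eq:small}
|e_i|\le\tfrac1{64}\,\nu_i\,uS_i\qquad\text{at every neuron }i.
\end{equation}
Then there are a representable input~$x'$ and a schedule whose execution at~$x'$ satisfies
\begin{enumerate}[label=(\alph*)]
\item $|x'_j-z_{0,j}|\le2K^5nu\,|z_{0,j}|$ at every input coordinate;
\item $|\hat a_i-a_i|\le2K^6nu$ at every hidden neuron;
\item $|\hat a_i-a_i|\le5uS_i\log_2n+u|b_i|$ at every output neuron.
\end{enumerate}
\end{theorem}

The allowance in~\eqref{eq:small} has size $n^{3/2+o(1)}u$. The error in~(b) is smaller by a factor $n^{1/2-o(1)}$, and the error in~(c) by a factor $n^{1-o(1)}$. Neither depends on the depth or on the network's Lipschitz constant.

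\begin{proof}
\emph{Step 1: scales.}
At every neuron, Definition~\ref{def:dense} and Cauchy--Schwarz give
\begin{equation}\label{eq:scales}
\sum_jt_j^2\le K^4,\qquad \frac{\sqrt n}{K^3}\le S_i\le K^2\sqrt n,\qquad R_i:=\nu_iuS_i\ge\frac{n^{3/2}u}{K^4}.
\end{equation}
Each significant input has $|t_j|\ge1/(K^2\sqrt n)$. Put
\[
\theta=K^5nu=o(1),\qquad \tau=6K^2\sqrt n\,u\log_2n .
\]
The right-hand side of~(c) is at most~$\tau$ at every neuron, and $\tau\le K\theta$.

\emph{Step 2: a randomly displaced target.}
For each input coordinate or hidden neuron~$j$ with $1/K\le|z_j|\le K$, draw $\xi_j$ uniformly from $[-1,1]$, independently. Set $\xi_j=0$ everywhere else, including the outputs. Define
\[
\tilde z_j=(1+\theta\xi_j)\,z_j,\qquad \tilde a_j=(1+\theta\xi_j)\,a_j .
\]
The activations are positively homogeneous, so $\tilde z_j=\varphi(\tilde a_j)$. Moreover $|a_j|=|z_j|$ whenever $z_j\ne0$, so $|\tilde a_j-a_j|\le K\theta$. The execution will follow~$\tilde a$.

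Fix a neuron~$i$ and write $\tilde t_j=w_{ij}\tilde z_j=(1+\theta\xi_j)t_j$. Let $S^+$ be the sum of its positive terms~$t_j$. We may assume $S^+\ge S_i/2$: otherwise we steer the negated terms to the negated target, which is equivalent because $\fl$ is odd. Let $H$ be the power of two in $(0.3S^+,0.6S^+]$ and let $h=2uH$. Then
\begin{equation}\label{eq:h}
0.3\,uS_i<h\le1.2\,uS_i .
\end{equation}
Let $Q_+$ be the set of significant~$j$ for which the fractional part of $\tilde t_j/h$ lies in $[0.51,0.74]$. Define $Q_-$ in the same way with $[0.26,0.49]$.

For significant~$j$, the variable $\tilde t_j$ is uniform on an interval of length $2\theta|t_j|\ge2K^3\sqrt n\,u\ge Kh$. Hence $\Pr(j\in Q_\sigma)$ is within $1/K$ of $0.23$, and so lies in $[0.225,0.235]$. These events are independent for distinct~$j$. We ask that, for both signs~$\sigma$:
\begin{enumerate}[label=(E\arabic*)]
\item $|Q_\sigma|\ge0.22\,\nu_i$;
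\item the positive $t_j$ with $j\in Q_\sigma$ have total magnitude at most $0.24S^+$, and so do the negative ones;
\item $\bigl|\sum_jt_j\xi_j\bigr|\le n^{1/4}$.
\end{enumerate}
By Hoeffding's inequality and~\eqref{eq:scales}, a requirement of each kind fails with probability at most
\[
\exp\bigl(-2(0.005)^2\nu_i\bigr),\qquad \exp\bigl(-2(0.005S^+)^2/K^4\bigr),\qquad 2\exp\bigl(-\sqrt n/(2K^4)\bigr)
\]
respectively. All three are at most $\exp(-n^{1/2-o(1)})$. By a union bound we can fix one~$\xi$ for which (E1)--(E3) hold at every neuron. These conditions refer only to the trajectory and to~$\xi$, so the rest of the proof is deterministic.

\emph{Step 3: the computed terms can be steered.}
Let $x'=\fl(\tilde z_0)$. Then (a) holds, and $|x'_j-\tilde z_{0,j}|\le2Ku\le\tau$. We choose the trees layer by layer, maintaining
\begin{equation}\label{eq:invariant}
|\hat z_j-\tilde z_j|\le\tau .
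\end{equation}
Suppose~\eqref{eq:invariant} holds at the inputs of neuron~$i$. Its computed terms $\hat t_j=\fl(w_{ij}\hat z_j)$ satisfy
\[
|\hat t_j-\tilde t_j|\le(1+u)\frac{K\tau}{\sqrt n}+u|\tilde t_j|\le\eta:=K^4u\log_2n .
\]
By~\eqref{eq:scales} and~\eqref{eq:h}, $\eta<h/100$. So the fractional part of $\hat t_j/h$ lies in $(\frac12,\frac34)$ for $j\in Q_+$, and in $(\frac14,\frac12)$ for $j\in Q_-$. That is, $h/4<\sigma\rho_h(\hat t_j)<h/2$ on~$Q_\sigma$.

Also $\sum_j|\hat t_j-t_j|\le\theta S_i+n\eta=o(S_i)$. By (E2) we may therefore take $\mu=0.25S^+$ for the computed terms, and their positive part sums to at least $0.99S^+$. The three conditions~\eqref{eq:steer} follow from
\[
0.25S^+\le\tfrac56H,\qquad \tfrac76H+\mu\le0.95S^+,\qquad |\hat t_j|\le2K^2\le H/40 .
\]
Thus Lemma~\ref{lem:steer} applies with either sign. By (E1) and~\eqref{eq:h}, it can produce any error of magnitude at most
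\[
0.22\,\nu_i\cdot0.3\,uS_i/4=0.0165\,R_i .
\]

\emph{Step 4: the required error is within range.}
To reach~$\tilde a_i$, the sum of the computed terms must commit the error
\[
e'=\tilde a_i-b_i-\sum_j\hat t_j
=e_i+(\tilde a_i-a_i)-\theta\sum_jt_j\xi_j-\sum_j(\hat t_j-\tilde t_j).
\]
The last two terms cancel what the previous layer did differently from the trajectory. By~\eqref{eq:small} and (E3),
\[
|e'|\le\frac{R_i}{64}+K\theta+n^{1/4}\theta+n\eta\le\frac{R_i}{64}+n^{5/4+o(1)}u\le0.0165\,R_i .
\]
The final inequality uses $1/64<0.0157$ and $R_i\ge n^{3/2-o(1)}u$.

So some tree returns a value within $(4+o(1))uS_i\log_2n$ of $\tilde a_i-b_i$. That value has magnitude at most $2S_i$, so adding the bias errs by at most $u(2S_i+|b_i|)$. Hence
\[
|\hat a_i-\tilde a_i|\le5uS_i\log_2n+u|b_i|\le\tau .
\]
The activations are exact and $1$-Lipschitz, which re-establishes~\eqref{eq:invariant}. At a hidden neuron $|\hat a_i-a_i|\le\tau+K\theta\le2K\theta$, which is~(b). At an output neuron $\tilde a_i=a_i$, which gives~(c).
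\end{proof}

\section{The Cost of Any-Order Soundness}\label{sec:cost}

By~\eqref{eq:standard}, a property of all trajectories with small defects holds for all executions. Theorem~\ref{thm:complete} gives the reverse implication. It constrains every sound certifier, whatever its running time and whatever it measures.

\begin{corollary}[No certifier escapes the standard model]\label{cor:cert}
Under the hypotheses of Theorem~\ref{thm:complete} on $n$, $u$ and the number of neurons, suppose that an any-order sound certifier accepts~$x$ for class~$i^*$ at radius~$\varepsilon$. Take any $K$-dense trajectory that satisfies~\eqref{eq:small} and starts within $\varepsilon-2K^6n^{3/2}u$ of~$x$. Then its margin against each other class is at least $-12K^2\sqrt n\,u\log_2n$.
\end{corollary}

\begin{proof}
Apply the theorem. By~(a) and $\|z_0\|_2\le K\sqrt n$, the point~$x'$ lies in $B(x,\varepsilon)$, so its computed margins are nonnegative. By~(c), they differ from those of the trajectory by at most~$2\tau$.
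\end{proof}

Murray's bound relaxes the standard model further, by passing to norms. At fixed depth that step does not change the exponent of~$n$ either.

\begin{corollary}[Instance-wise tightness]\label{cor:tight}
Fix $L\ge2$. Let $u\le n^{-3/2-\delta}$ and $n^{3/2+\delta}u\le\varepsilon\le\sqrt n$. Take any network with ReLU hidden layers, at most~$n$ outputs and all $\|W_\ell\|_2\le K$. Suppose that its real-arithmetic trajectory at~$x$ is $K$-dense, and that the margin row~$v$ has at least $n/K$ significant inputs. Then for some schedule and some representable $x'\in B(x,\varepsilon)$,
\begin{equation}\label{eq:drop}
\hat m(x')\le m(x)-n^{2-o(1)}u .
\end{equation}
Moreover, the largest value~$\Delta$ of $|\hat m(x')-m(x')|$ over all schedules and all such~$x'$ satisfies
\[
n^{2-o(1)}u\;\le\;\Delta\;\le\;E\;\le\;n^{2+o(1)}u ,
\]
where $E$ is the bound~\eqref{eq:murray}.
\end{corollary}

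\begin{proof}
Give each neuron~$i$ of layer $L-1$ that is significant for~$v$ the defect $-\sgn(v_i)R_i/64$, and give every other neuron defect zero. These defects have magnitude at most $K^2n^{3/2}u\le1/(2K)$. So the affected neurons stay active, and the new trajectory is $2K$-dense. It satisfies~\eqref{eq:small} for the parameter $2K$, since doubling~$K$ can only increase~$\nu_i$. By~\eqref{eq:scales}, its margin is below $m(x)$ by at least
\[
\frac nK\cdot\frac1{K\sqrt n}\cdot\frac{n^{3/2}u}{64K^4}=n^{2-o(1)}u .
\]
Theorem~\ref{thm:complete} reproduces this margin to within $n^{1/2+o(1)}u$, at a point with $\|x'-x\|_2\le n^{3/2+o(1)}u\le\varepsilon$. This proves~\eqref{eq:drop}. The real-arithmetic margin is $2K^L$-Lipschitz, so $|m(x')-m(x)|\le n^{3/2+o(1)}u$, and the lower bound on~$\Delta$ follows.

For the upper bound, $\||W_\ell|\|_2\le\|W_\ell\|_F\le K\sqrt n$ and $\kappa_\ell\le2nu$. The recurrences of Section~\ref{sec:anyorder} then give $r_\ell\le n^{1/2+o(1)}$ and $D_\ell\le n^{2+o(1)}u$. Each output row has norm at most~$K$, so $E\le n^{2+o(1)}u$.
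\end{proof}

\paragraph{The precision threshold}
Consider margins of order one, in the range of precisions that the corollary covers. If $p\le(2-\delta)\log_2n$, then~\eqref{eq:drop} changes the class, and every any-order sound certifier must reject. If $p\ge(2+\delta)\log_2n$, then $E=o(1)$, and Murray's check asks asymptotically no more than the real-arithmetic one.

By contrast, suppose every tree is known to be balanced. Then (F3) replaces $\kappa_\ell$ by $O(u\log n)$, and the same recurrences give $n^{1+o(1)}u$. Not knowing the order thus asymptotically at least doubles the number of bits required.

\section{Reprogramming a Network by Relabelling Its Neurons}\label{sec:relabel}

One might hope that a kernel fixed before the inputs arrive can harm only a few of them. We now fix the kernel to be left-to-right summation, the order used in Murray's mechanisation. The adversary may only relabel the last hidden layer, permuting each neuron together with its incoming and outgoing weights. This preserves the real-arithmetic function and every norm in Section~\ref{sec:anyorder}.

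\paragraph{Setup}
The last hidden layer has $n$ neurons and feeds a single output without bias. Earlier layers are arbitrary. Neuron~$j$ has parameters~$\omega_j$, and its floating-point activation at input~$x$ is $z_j(x)=z(\omega_j,x)\in\F\cap[0,1]$. Its outgoing weight is $v_j=\fl(g_j)$.

The pairs $(\omega_j,g_j)$ are independent and identically distributed. Given~$\omega_j$, the variable~$g_j$ is uniform on $[-1,1]+c_0(\omega_j)/\sqrt n$, where $|c_0|\le K$. This models a random initialisation plus a fitted correction. Inputs range over a finite set~$X$ with $\log|X|\le K$. For every $x\in X$ we assume
\begin{equation}\label{eq:features}
\E\,z(\omega,x)\ge1/K,\qquad \Pr\bigl(0<z(\omega,x)\le\lambda\bigr)\le K(\lambda+u)\quad\text{for all }\lambda>0 .
\end{equation}
Let $y(x)=n^{-1/2}\sum_jv_jz_j(x)$. For a permutation~$\pi$, let $\hat y_\pi(x)$ be $n^{-1/2}$ times the dot product computed from left to right in the order~$\pi$. For a bounded measurable function~$c$, let
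\[
F_c(x)=\E\bigl[c(\omega)\,z(\omega,x)\bigr].
\]
Replacing $c_0$ by $c_0+c$ would add approximately~$F_c$ to the output. A relabelling can do the same.

\begin{theorem}[Universality of relabelling]\label{thm:relabel}
Let $n^{-5/4+\delta}\le u\le n^{-1-\delta}$, and let $c$ be measurable with $|c|\le K$. There is a permutation~$\pi$, determined by~$c$ and the pairs $(\omega_j,g_j)$, such that with probability $1-o(1)$
\[
\max_{x\in X}\bigl|\hat y_\pi(x)-y(x)-F_c(x)\bigr|=o(1),
\qquad\text{whereas}\qquad
\max_{x\in X}\bigl|\hat y_{\mathrm{id}}(x)-y(x)\bigr|=o(1).
\]
\end{theorem}

The permutation raises the accumulator, lets it absorb a chosen set of small terms, and lowers it again. The difficulty is that the worst-case error of the ascent and descent is larger than the effect we want. The following lemma shows that most of that error cancels.

\begin{lemma}[Drift of one addition]\label{lem:drift}
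Let $u\le1/5$, $s\in\F$, $z\in\F\cap(0,1]$ and $h\ge2u(|s|+3)$. Let $g$ be uniform on a subinterval of $[-2,2]$ of length at least $1/2$, and put $t=\fl(\fl(g)z)$. Then the error $\epsilon=\fl(s+t)-s-gz$ satisfies
\[
|\epsilon|\le5u+h,\qquad |\E\epsilon|\le5u+\min(h,\,h^2/z).
\]
\end{lemma}

\begin{proof}
Let $\psi(y)=\fl(y)-y$. We have $|t-gz|\le5u$, so monotonicity of $\fl$ gives
\[
\psi(s+gz-5u)-5u\;\le\;\epsilon\;\le\;\psi(s+gz+5u)+5u .
\]
Both arguments of~$\psi$ have magnitude at most $|s|+3$. In that range, consecutive floats are at most~$h$ apart, so $|\psi|\le h/2$. The integral of~$\psi$ between consecutive floats is zero, and over part of such a gap it has magnitude at most $h^2/8$. Over any interval in the range it therefore has magnitude at most $h^2/4$. Each argument is uniform on an interval of length at least $z/2$, so the mean of~$\psi$ there has magnitude at most $h^2/(2z)$.
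\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relabel}]
We use the following consequence of the Azuma--Hoeffding inequality and a union bound. Suppose that for each $x\in X$ we have a martingale with at most~$n$ increments, each bounded by~$b$. Then with probability $1-o(1)$, all of them stay within $b\,n^{1/2+o(1)}$ of their starting values. We call this \emph{concentration} and invoke it a bounded number of times. All estimates below hold for every $x\in X$ simultaneously, and we omit the argument~$x$.

Write $c_j=c(\omega_j)$, and put
\[
\beta=2\sqrt K\,n^{-1/4},\qquad q=\lceil100K\beta/u\rceil .
\]
The bounds on~$u$ give $n^{3/4}\le q\le n^{1-\delta+o(1)}$. Define
\begin{gather*}
P=\{j\le q:g_j>0\},\qquad N=\{j\le q:g_j\le0\},\\
A=\bigl\{j>q:\ 0<-\sgn(c_j)\,g_j\le2\sqrt{|c_j|}\,n^{-1/4}\bigr\}.
\end{gather*}
The permutation~$\pi$ lists $P$, then~$A$, then~$N$, then all remaining indices, each group in increasing order.

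\emph{Step 1: deleting $A$ adds $F_c$.}
Given~$\omega_j$, the density of~$g_j$ on $[-\beta,\beta]$ is $1/2$. So for $j>q$,
\[
\E\bigl[-g_j\mathbf 1_{j\in A}\mid\omega_j\bigr]=c_j/\sqrt n .
\]
The summands $g_jz_j\mathbf 1_{j\in A}$ are independent and bounded by~$\beta$. By concentration, and since $qK=o(n)$,
\begin{equation}\label{eq:deleted}
-\sum_{j\in A}g_jz_j=\frac{n-q}{\sqrt n}\,F_c+O\bigl(n^{1/4+o(1)}\bigr)=\sqrt n\,F_c+o(\sqrt n).
\end{equation}

\emph{Step 2: the execution deletes $A$.}
We have $\E[\max(g_j,0)\mid\omega_j]\ge1/5$. By~\eqref{eq:features}, concentration and $q\ge n^{3/4}$, it follows that $\sum_{j\in P}g_jz_j\ge q/(6K)$. These terms are nonnegative and $qu=o(1)$. So by (F4) the accumulator after~$P$ is at least $q/(10K)\ge10\beta/u$. Each computed term of~$A$ has magnitude at most $2\beta$, and is absorbed by (F2).

The execution therefore returns exactly the result of the \emph{reduced run}, in which $A$ is skipped. It remains to show that the reduced run is accurate.

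\emph{Step 3: the ascent and descent.}
The first $q$ steps of the reduced run add $P$ and then~$N$. By (F4) the accumulator has magnitude at most $2q$ throughout. Put $h=2u(2q+3)=n^{-1/4+o(1)}$.

Condition on all the~$\omega_j$ and on the set~$P$. Then $g_1,\dots,g_q$ are independent, each uniform on an interval of length at least $1/2$. Lemma~\ref{lem:drift} thus applies at each step, conditionally on the earlier steps. A step with $z_j=0$ is exact. Let $\phi(z)=\min(h,h^2/z)$ for $z>0$, and $\phi(0)=0$. Subtract from each error its conditional mean and apply concentration. The total error of these $q$ steps has magnitude at most
\[
5uq+\sum_{j\le q}\phi(z_j)+n^{1/4+o(1)} .
\]
By~\eqref{eq:features},
\[
\E\phi(z_j)=\int_0^h\Pr\bigl(\phi(z_j)>\lambda\bigr)\,d\lambda
\le h^2+\int_{h^2}^hK\Bigl(\frac{h^2}\lambda+u\Bigr)d\lambda=n^{-1/2+o(1)} .
\]
Since $0\le\phi\le h$, concentration gives $\sum_{j\le q}\phi(z_j)\le q\,n^{-1/2+o(1)}+n^{1/4+o(1)}$. As $q\le n^{1-\delta+o(1)}$, the accumulator after~$N$ is within $o(\sqrt n)$ of $\sum_{j\le q}g_jz_j$.

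\emph{Step 4: the remaining terms.}
From here on, the exact partial sums of the reduced run are $\sum_{j\le k}g_jz_j\mathbf 1_{j\notin A}$ for $k\ge q$. Their summands are independent, bounded by~$2$, and have means of magnitude at most $2K/\sqrt n$. By concentration, all these sums have magnitude at most some $T=n^{1/2+o(1)}$.

If the accumulator is within~$d$ of the exact partial sum before a step, then it is within $(1+u)d+u(T+6)$ after it. Since $nu\le n^{-\delta}$, the final error is at most
\[
(1+u)^n\bigl(o(\sqrt n)+nu(T+6)\bigr)=o(\sqrt n).
\]
Hence $\sqrt n\,\hat y_\pi=\sum_{j\notin A}g_jz_j+o(\sqrt n)$. Together with~\eqref{eq:deleted} and $\sum_j|v_j-g_j|\le2nu$, this proves the first claim. Step~4 alone, with $q=0$ and $A=\emptyset$, proves the second.
\end{proof}

ReLU features are rich enough for $F_c$ to approximate any continuous function. A network built for one task can therefore be relabelled to perform any other.

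\begin{corollary}[One network, every function]\label{cor:universal}
Fix a dimension~$d$, an accuracy $\eta>0$, a function $f_0\in C([-1,1]^d)$ and a compact family $\mathcal G\subset C([-1,1]^d)$. Let $n^{-5/4+\delta}\le u\le n^{-1-\delta}$, and let $X=[-1,1]^d\cap(u\mathbb Z)^d$. There is a random ReLU network with one hidden layer of width~$n$, whose distribution does not depend on~$\mathcal G$, with the following properties. With probability $1-o(1)$, after outputs are divided by $\sqrt n\log n$:
\begin{enumerate}[label=(\roman*)]
\item its real-arithmetic output and its left-to-right floating-point output are both within~$\eta$ of~$f_0$ on~$X$;
\item for every $f\in\mathcal G$, some relabelling of its hidden neurons has left-to-right floating-point output within~$\eta$ of~$f$ on~$X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\omega=(w,b)$ be uniform on $[-\frac1{4d},\frac1{4d}]^d\times[-\frac12,\frac12]$, and store $\fl(w)$ and $\fl(b)$. The computed preactivation is within $O(u)$ of $w\cdot x+b$. Hence $0\le z\le1$, $\E z\ge1/32-O(u)$ and $\Pr(0<z\le\lambda)\le\lambda+O(u)$. Also $\log|X|=O(\log n)$. So the setup holds with $K=\log^2n$.

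Linear combinations of the functions $\ReLU(w\cdot x+b)$ are dense in $C([-1,1]^d)$~\cite{leshno}. By homogeneity their parameters can be taken in the interior of our box, and each such function is a uniform limit of its averages over small boxes of parameters. So every continuous~$f$ has a bounded measurable~$\gamma_f$ such that $\E[\gamma_f(\omega)\ReLU(w\cdot x+b)]$ is within $\eta/3$ of~$f$ everywhere.

Take $c_0=\gamma_{f_0}\log n$. By Hoeffding's inequality and a union bound, $\max_X|y-F_{c_0}|=O(\sqrt{\log n})$ with probability $1-o(1)$. The real-arithmetic output divided by~$\sqrt n$ is within $O(u\sqrt n)$ of~$y$. With the second claim of Theorem~\ref{thm:relabel}, this gives~(i). For~(ii), take a finite $\eta/3$-net of~$\mathcal G$ and apply the first claim to each member~$f$, with $c=(\gamma_f-\gamma_{f_0})\log n$.
\end{proof}

Choosing $f$ to agree with~$f_0$ outside a trigger region gives a backdoor that no analysis of the real-arithmetic function can detect.

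\section{Related Work}

Our starting point is Murray's certificate~\cite{murray}. Its soundness is untouched by our results, which show that its conservatism is largely forced by the class of executions it covers.

\paragraph{Sharpness of rounding error bounds}
The classical bounds~\cite{wilkinson,higham} and their refinements~\cite{jr,lr} are known to be sharp for specially chosen operands. Karpinski~\cite{karpinski} gives a specially chosen list of floats that can be reordered to sum to almost any value. Such examples leave open whether a given network admits a better bound. Probabilistic analyses~\cite{hm} obtain much smaller bounds by modelling rounding errors as random, an assumption that an adversarial order defeats. Kao and Wang~\cite{kw} study the opposite problem of choosing a tree that minimises an error bound. We know of no earlier lower bound that holds for each network of ordinary scale, or that realises prescribed errors through several layers.

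\paragraph{Rounding as an attack}
Jia and Rinard~\cite{jia} and Zombori et al.~\cite{zombori} obtain false certificates from complete verifiers. Sz\'asz et al.~\cite{szasz} insert neurons that detect the summation order, and conjecture that finding the exactly extremal tree is NP-hard. We do not settle that conjecture, since our results need only a constant fraction of the extreme. Closest to Theorem~\ref{thm:complete}, Shanmugavelu et al.~\cite{shanmugavelu} show experimentally that reordering can misclassify unperturbed inputs near a decision boundary, and search for bad orders heuristically. Closest to Theorem~\ref{thm:relabel}, M\"oller et al.~\cite{moller} bring a target input close to a model's decision boundary and then use weight permutations, among other changes, to make its class depend on the hardware. Theorem~\ref{thm:relabel} uses the permutation alone and prescribes the output on the whole input set.

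\paragraph{Expressiveness}
Park et al.~\cite{park} prove that floating-point networks can represent arbitrary functions under any given reduction order. They fix the order and choose the weights, whereas we fix the weights and choose the order. Malach et al.~\cite{malach} prove that pruning a random network can approximate a target, and relate neuron pruning to random features~\cite{rr}. Step~1 of the proof of Theorem~\ref{thm:relabel} is an argument of that kind. What is new is that rounding carries out the pruning while leaving the rest of the sum accurate.

\paragraph{Techniques}
That addition to a large number rounds onto a fixed grid underlies accurate and reproducible summation~\cite{roo,dn}. Murray's biased models likewise amplify rounding by inflating intermediate values. Lemma~\ref{lem:steer} assembles the large number from the terms already present. Making residues uniform by a small random displacement is the principle of dithering~\cite{schuchman}. In Theorem~\ref{thm:complete}, the displacement of each hidden layer is itself produced by summation order.

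\section{Conclusion}

On wide dense networks, the worst-case rounding model describes executions that really exist. Any-order certification is therefore, up to a constant factor and lower-order tolerances, certification against relative weight perturbations of size $nu$. At fixed depth its precision threshold is $2\log_2n$ bits, and Murray's certificate attains that threshold. Substantially better certificates must use knowledge of the kernel. For left-to-right kernels at the precisions of Theorem~\ref{thm:relabel}, they must also use the order in which the neurons are stored.

Several questions remain. The constant $64$ is not optimised, and our results do not say how much of the measured cost on Murray's small models is unavoidable. Lemma~\ref{lem:steer} applies to any list of floats, but Theorem~\ref{thm:complete} assumes one format throughout and does not cover narrow operands with wide accumulators. Finally, by (F4) no relabelling has a visible effect when $u\le n^{-3/2-\delta}$, while relabelling is universal when $n^{-5/4+\delta}\le u\le n^{-1-\delta}$. We do not know where between the exponents $3/2$ and $5/4$ universality begins.

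\begin{thebibliography}{99}\small
\bibitem{dn} J. Demmel and H. D. Nguyen. Fast reproducible floating-point summation. \emph{ARITH}, 2013.
\bibitem{higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed. SIAM, 2002.
\bibitem{hm} N. J. Higham and T. Mary. A new approach to probabilistic rounding error analysis. \emph{SIAM J. Sci. Comput.} 41(5), 2019.
\bibitem{jr} C.-P. Jeannerod and S. M. Rump. Improved error bounds for inner products in floating-point arithmetic. \emph{SIAM J. Matrix Anal. Appl.} 34(2), 2013.
\bibitem{jia} K. Jia and M. Rinard. Exploiting verified neural networks via floating point numerical error. \emph{SAS}, 2021.
\bibitem{kw} M.-Y. Kao and J. Wang. Linear-time approximation algorithms for computing numerical summation with provably small errors. \emph{SIAM J. Comput.} 29(5), 2000.
\bibitem{karpinski} S. Karpinski. The \texttt{sumsto} example. Julia Discourse forum post.
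\bibitem{lr} M. Lange and S. M. Rump. Sharp estimates for perturbation errors in summations. \emph{Math. Comp.} 88, 2019.
\bibitem{leino} K. Leino, Z. Wang and M. Fredrikson. Globally-robust neural networks. \emph{ICML}, 2021.
\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6(6), 1993.
\bibitem{malach} E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. \emph{ICML}, 2020.
\bibitem{moller} J. M\"oller, E. Imgrund, T. Eisenhofer and K. Rieck. Hardware-triggered backdoors. arXiv:2601.21902, 2026.
\bibitem{murray} T. Murray. Lipschitz-based robustness certification under floating-point execution. arXiv:2603.13334, 2026.
\bibitem{park} Y. Park, G. Hwang, W. Lee and S. Park. Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations. arXiv:2605.28704, 2026.
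\bibitem{rr} A. Rahimi and B. Recht. Uniform approximation of functions with random bases. \emph{Allerton}, 2008.
\bibitem{roo} S. M. Rump, T. Ogita and S. Oishi. Accurate floating-point summation part I: Faithful rounding. \emph{SIAM J. Sci. Comput.} 31(1), 2008.
\bibitem{schuchman} L. Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12(4), 1964.
\bibitem{shanmugavelu} S. Shanmugavelu, M. Taillefumier, C. Culver, V. Ganesh, O. Hernandez and A. Sedova. Robustness of deep learning classification to adversarial input on GPUs: Asynchronous parallel accumulation is a source of vulnerability. arXiv:2503.17173, 2025.
\bibitem{szasz} A. Sz\'asz, B. B\'anhelyi and M. Jelasity. No soundness in the real world: On the challenges of the verification of deployed neural networks. \emph{ICML}, 2025. arXiv:2506.01054.
\bibitem{wilkinson} J. H. Wilkinson. Error analysis of floating-point computation. \emph{Numer. Math.} 2, 1960.
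\bibitem{zombori} D. Zombori, B. B\'anhelyi, T. Csendes, I. Megyeri and M. Jelasity. Fooling a complete neural network verifier. \emph{ICLR}, 2021.
\end{thebibliography}

\end{document}
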